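# Restless Markov Bandits at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

In a restless Markov bandit, each arm is a Markov chain that moves whether or not it is played, and its state is seen only when it is played. Guha, Munagala and Shi gave a $(2+\varepsilon)$-approximation of the optimal policy for two-state arms under long-run average reward. We give a $12.5$-approximation for every finite horizon, with or without discounting, and with no assumption on the chains. It runs in time polynomial in the input size and the horizon, and it extends to infinite-horizon discounted reward. With $M$ plays per round, it loses only an $O(\sqrt{\log M/M})$ fraction of the optimum, uniformly in the horizon.

We also separate the transient problem from the steady-state one. Over a finite horizon, or under any discount factor, Whittle's relaxation can exceed the optimum by a factor arbitrarily close to $4$. Under average reward, we round the same relaxation with a factor strictly below $2$, for ergodic arms with any number of states.

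## 1 Introduction

A classical bandit arm has a fixed reward distribution, so information about it never expires. In many applications the arms change while the agent attends to something else:

- **Spectrum access:** a radio learns the quality of a fading channel only by using it.
- **Patrolling:** a vehicle learns what is happening at a site only by visiting it.
- **Recommendation:** the demand for an item drifts, and is measured only when the item is shown.

The standard model is the *restless Markov bandit*, in which the arms are independent Markov chains unaffected by the agent. A play both earns a reward and refreshes the agent's information. Even with known chains, this is a partially observable problem with exponentially many states. Learning algorithms that compete with its optimal policy therefore rely on an exponential-time planner or a planning oracle.

Guha, Munagala and Shi (2010) gave an efficient constant-factor planner for positively correlated two-state chains under average reward, and left chains with more states open. Their analysis concerns the steady state. It does not cover the discounted and episodic criteria used in much of the literature. We ask whether a constant factor is possible for arbitrary chains at every horizon, and show that it is. Our contributions are as follows.

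- We give a $12.5$-approximation for finite-horizon reward, and a $(12.5+\varepsilon)$-approximation for discounted reward. The chains may be periodic, reducible or time-varying. The ratio tends to $1$ as the number of plays per round grows (Theorem 4.1).
- We obtain a polynomial-time learner for unknown chains, whose approximate regret grows as the square root of the number of episodes (Corollary 4.3).
- We break the factor $2$ under average reward, for ergodic chains with any number of states (Theorem 4.4). The improvement is a very small absolute constant.
- We show that the gap of Whittle's relaxation is at least $4$ for finite-horizon and discounted reward (Theorem 5.1). So the steady-state rounding guarantee cannot carry over to these criteria.

The algorithms use one structural fact. A single observation of an arm makes all earlier observations of that arm irrelevant to its future. One play can therefore repair any number of missed plays.

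**Related Literature.** Whittle (1988) introduced restless bandits and the relaxation used here. The general problem, in which plays affect transitions, is PSPACE-hard even to approximate (Papadimitriou and Tsitsiklis, 1999).

The closest work is Guha, Munagala and Shi (2010), which improves on Guha and Munagala (2007). Besides the $(2+\varepsilon)$-approximation, it shows a relaxation gap of $e/(e-1)$. It also treats a class of multi-state arms whose transition probabilities are separable and monotone in the waiting time. Powers of a general transition matrix have neither property. Niño-Mora (2026) surveys later extensions.

For discounted reward, Liu and Zhao (2010) study Whittle's index for two-state arms, and Liu (2021) develops an index heuristic for more states. Finite-horizon guarantees such as those of Hu and Frazier (2017) and Brown and Smith (2020) concern the limit of many arms and plays at a fixed horizon. We know of no earlier constant-factor guarantee for general restless Markov bandits under either criterion. Learning in this model is studied by Ortner et al. (2012), Jung and Tewari (2019) and Wang et al. (2020).

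We borrow several techniques. Scaling down independent requests and then resolving their conflicts is the contention resolution method (Chekuri et al., 2014). Hong et al. (2023) steer fully observed arms by simulated single-arm policies, under a synchronization assumption. Truncating the time spent without an observation, by forcing one, is due to Hansen (1994), and Kapoor and Nair (2025) bound its cost in MDPs with paid sensing. We use this device in Theorem 4.4. Theorem 5.1 uses acyclic graphs whose largest directed cut contains about a quarter of the edges (Alon et al., 2007).

## 2 Problem Formulation

**The bandit.** There are $n$ independent arms. Arm $i$ is a Markov chain $(X_i(t))_{t\ge0}$ with at most $S$ states, transition matrix $P_i$, initial law $\nu_i$, and a reward function $r_i$ with values in $[0,1]$. The agent sees every $X_i(0)$.

In each round $t\ge1$ the agent plays at most $M$ arms. For each played arm it receives $r_i(X_i(t))$ and sees $X_i(t)$. Plays do not affect the chains.

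An unobserved initial state is modelled by adding a start state. Time-varying transitions and rewards over a finite horizon are modelled by adding a clock to the state.

**Criteria.** For a horizon $T$ and a discount factor $\beta\in(0,1]$, the value of a policy is
$$\mathbb E\sum_{t=1}^T\beta^{t-1}\sum_{i\text{ played at }t}r_i(X_i(t)).$$
We write $\mathrm{OPT}$ for the supremum over all history-dependent policies, and allow $T=\infty$ when $\beta<1$. We write $\mathrm{OPT}_{\rm avg}$ for the supremum of the upper limit of the expected reward per round.

All inputs are rational. Our policies are randomized, and running times are expected running times.

**The relaxation.** Suppose arm $i$ was last seen in state $s$ at time $u$. Given the agent's history before round $t$, its state at time $t$ has law $P_i^{t-u}(s,\cdot)$. Let $z_i(t,u,s)$ be the probability that $(u,s)$ is the last observation before round $t$. Let $y_i(t,u,s)$ be the probability that, in addition, the arm is played at $t$. For $0\le u<t\le T$, every policy satisfies
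$$
\begin{aligned}
&0\le y_i(t,u,s)\le z_i(t,u,s),\qquad z_i(1,0,s)=\nu_i(s),\\
&z_i(t+1,u,s)=z_i(t,u,s)-y_i(t,u,s),\\
&z_i(t+1,t,s')=\sum_{u,s}y_i(t,u,s)P_i^{t-u}(s,s'),\\
&\sum_{i,u,s}y_i(t,u,s)\le M .
\end{aligned}\tag{1}
$$
Let $\mathrm{LP}$ be the maximum of $\sum_{i,t,u,s}\beta^{t-1}y_i(t,u,s)(P_i^{t-u}r_i)(s)$ subject to (1). This is Whittle's relaxation: the budget of each round need only hold in expectation. The program has size polynomial in the input size and $T$, and $\mathrm{LP}\ge\mathrm{OPT}$.

## 3 Monitors and Schedulers

Fix an optimal solution of (1). The *monitor* of arm $i$ is a single-arm policy with private coins. If its last observation is $(u,s)$, it makes a *request* in round $t$ with probability $y_i(t,u,s)/z_i(t,u,s)$. When it makes a request, it reads $X_i(t)$.

Let $R_i(t)$ be the indicator of a request. By induction on $t$, the monitor reproduces the probabilities $y_i$ and $z_i$. Hence the processes $(X_i,R_i)$ are independent across arms, and
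$$\sum_i\mathbb E R_i(t)\le M,\qquad \sum_{i,t}\beta^{t-1}\,\mathbb E\big[R_i(t)\,r_i(X_i(t))\big]=\mathrm{LP}.\tag{2}$$

Playing an arm *clears* all its requests so far. An arm is *due* if it has an uncleared request, including one made in the current round. A *scheduler* chooses up to $M$ due arms to play. It may use independent randomness and, for each arm, the requests made so far up to and including the oldest uncleared one.

A monitor reads states that the agent may never see. The next lemma shows that this is harmless.

**Lemma 3.1.** *For every scheduler there is a bandit policy with the same expected reward in every round. Its computational overhead is polynomial in the input size and the horizon.*

When this policy plays an arm, it samples the unseen part of the arm's path conditionally on the two observed endpoints. It then runs the monitor on the sampled path.

Our main scheduler is first come, first served.

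> **Algorithm 1: Queue.** The parameters are a number of queues $q$, a capacity $m$ with $qm=M$, and a probability $\mu$.
>
> 1. Independently keep each arm with probability $\mu$, and assign it to a uniformly random queue. Ignore the other arms.
> 2. In each round, append each kept arm that is due, and is not already waiting, to its queue.
> 3. Play and remove the first $m$ arms of each queue, or all of them if there are fewer.

## 4 Approximation with Provable Guarantees

### 4.1 Finite horizons and discounting

Define
$$c_M=\max\Big\{\frac2{25},\ 1-2\sqrt{\frac{\ln M}{M}}-\frac3M\Big\}.$$

**Theorem 4.1.** *For every instance and every finite $T$, Algorithm 1 with suitable parameters gives a policy of value at least $c_M\,\mathrm{LP}\ge c_M\,\mathrm{OPT}$. It runs in time polynomial in the input size and $T$.*

*For $T=\infty$ and $\beta<1$, it gives value at least $(1-\varepsilon)c_M\,\mathrm{OPT}$, in time polynomial in the input size, $1/(1-\beta)$ and $\log(1/\varepsilon)$.*

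Relative to $\mathrm{LP}$, a loss of order $1/\sqrt M$ is unavoidable. Take one round and many constant arms, each of which pays $1$ with probability $M/n$. Then $\mathrm{LP}=M$, while $\mathrm{OPT}=\mathbb E\min\{\mathrm{Bin}(n,M/n),M\}$.

All the value of an instance may lie in one round, so it is not enough for the queue to be short on average over time. Moreover, one arm's requests can be arbitrarily correlated across rounds. The following deterministic lemma handles both difficulties.

Consider one queue of capacity $m$. Let $N_t$ be its length after Step 2 of round $t$. Let $D(t,\ell)$ be the number of its arms that make at least one request in $(t-\ell,t]$.

**Lemma 4.2.** *Fix $t$. For integers $x>m$, define $\ell_x=\lfloor x/m\rfloor$, $t_{m+1}=t$ and $t_{x+1}=t_x-\ell_x$. If $N_t>m$, then $D(t_x,\ell_x)\ge m\ell_x$ for some $x>m$.*

The windows in the lemma are fixed in advance. Each count is over *distinct* arms, so it is a sum of independent Bernoulli variables.

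The planner also gives an efficient learner. Suppose that the agent faces $K$ independent episodes of length $T$, with $\beta=1$. It knows the state spaces and rewards, but not $\nu_i$ or $P_i$.

**Corollary 4.3.** *A polynomial-time learner earns expected total reward at least*
$$\tfrac1{13}K\cdot\mathrm{OPT}-O\big(MT^2n^{3/2}S\sqrt K\big).$$

### 4.2 Beating the factor 2 in steady state

Now let $M=1$, and let each $P_i$ be irreducible and aperiodic, with stationary law $\pi_i$. Let $\mathrm{LP}_L$ be the value of (1) with $T=L$, $\beta=1$ and $\nu_i=\pi_i$.

**Theorem 4.4.** *Let $L=10^9n$. There is a policy, using polynomial time for preprocessing and for each round, whose lower long-run average reward from any initial law is at least*
$$\Big(\frac12+10^{-9}\Big)\frac{\mathrm{LP}_L}{L}\ \ge\ \Big(\frac12+10^{-9}\Big)\mathrm{OPT}_{\rm avg}.$$

We first make the request processes stationary. Serving due arms in a fixed random order then achieves $1/2$. There are three ways to improve on this, and one always applies.

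- If one arm makes many requests, moving it to the front or the back of the order helps.
- If requests often come in clusters, one play often clears several, which frees capacity.
- Otherwise most requests are isolated. An arm that has missed a request can then usually wait, so new requests can go first.

## 5 A Hard Family of Instances

**Theorem 5.1.** *For every $\eta>0$ and every $\beta\in(0,1]$, there is a finite-horizon instance with $M=1$ and $\mathrm{OPT}\le(\frac14+\eta)\mathrm{LP}$.*

The rewards in this instance vanish after the horizon, so the result also covers $T=\infty$.

The instance has stages $1,\dots,2^d$, each made of many phases of rapidly decreasing length. In stage $k$ the agent can screen a family of arms. A few of the survivors later pay a reward throughout one phase of a stage $l>k$.

Any given phase is unlikely to contain such an arm, so the relaxation can screen and collect at almost full rate. A real policy must screen in every phase of a stage, including those in which it would like to collect. If it screens at rate $a_k$ in stage $k$, it obtains about a fraction $a_k(1-a_l)$ of these rewards. Its value is thus bounded by a directed cut in an acyclic graph.

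## 6 Discussion and Conclusion

Restless Markov bandits admit efficient constant-factor planning at every horizon, without assumptions on the chains. For one play per round, the worst-case gap of Whittle's relaxation is now located as follows.

| Criterion | Lower bound | Upper bound, attained efficiently |
|---|---|---|
| Finite-horizon or discounted, arbitrary chains | $4$ (Theorem 5.1) | $12.5$ (Theorem 4.1) |
| Average reward, ergodic chains | $e/(e-1)$ (Guha et al., 2010) | below $2$ (Theorem 4.4) |

The two intervals are disjoint, but we have not determined either constant exactly. The constants in Theorem 4.4 are not practical. Theorem 5.1 limits guarantees measured against the relaxation, and is not a computational hardness result. It also remains open whether the discounted running time can be made polynomial in $\log(1/(1-\beta))$.

# Appendix

## A Proofs

We use three standard facts.

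**(F1)** Let $Y$ be a sum of independent Bernoulli variables with $\mathbb EY\le b$. For integers $k\ge1$, $\Pr(Y\ge k)\le\mathbb E\binom Yk\le b^k/k!$. For $a\ge b$, the Chernoff bound gives $\Pr(Y\ge a)\le e^{-(a-b)^2/(2a)}$.

**(F2)** *Maximal ergodic inequality.* If $(\xi_k)$ is stationary and nonnegative and $\lambda>0$, then $\Pr(\exists\,\ell\ge1:\ \xi_1+\dots+\xi_\ell\ge\lambda\ell)\le\mathbb E\xi_1/\lambda$.

**(F3)** *Doob's inequality.* If $W_k$ are partial sums of independent centred variables, then $\mathbb E\max_{k\le N}|W_k|\le2\sqrt{\operatorname{Var}W_N}$.

### A.1 Proof of Lemma 3.1

Consider an ideal system in which playing an arm reveals its whole path up to the current round. The scheduler can be run in this system. Each monitor can be simulated up to the arm's last play. From then until its next request the monitor does not read the chain, so the time of that request depends only on known states and the monitor's coins.

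In the real system, suppose that arm $i$ was last seen in state $s$ at time $u$, and is now seen in state $s'$ at time $t$. Sample the intermediate states from the law of the chain conditioned on these endpoints. This can be done backwards: given state $x'$ at time $w+1$, choose $x$ at time $w$ with probability proportional to $P_i^{w-u}(s,x)P_i(x,x')$. Give the sampled segment to the ideal policy.

We show by induction that the two systems generate histories with the same law. Condition on a common history before round $t$, including the coins used to choose that round's plays.

- In the ideal system, the segments about to be revealed are independent Markov paths from the last observed states. This holds because the history is determined by the revealed segments and independent coins.
- In the real system, all earlier sampled segments are functions of real observations and independent coins. So the new endpoints are independent, with laws $P_i^{t-u}(s,\cdot)$. Filling in the intermediate states gives the same independent Markov paths.

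Rewards are functions of the endpoints, so their laws agree.

The proof also applies when $X_i(0)$ is unobserved and is not used by the monitor. At the first play, sample the past given the observed state. ∎

### A.2 Proof of Lemma 4.2

Set $N_t=0$ for $t\le0$. For every $\ell\ge1$,
$$N_t\le(N_{t-\ell}-m\ell)_++D(t,\ell).\tag{3}$$
Indeed, the entries present in round $t-\ell$ are ahead of all later entries. So rounds $t-\ell,\dots,t-1$ remove $\min\{N_{t-\ell},m\ell\}$ of them. Every other entry present in round $t$ joined at a request in $(t-\ell,t]$, and these entries belong to distinct arms.

Suppose $N_{t_{m+1}}\ge m+1$. Since $N_{t_x}=0$ for large $x$, there is an $x>m$ with $N_{t_x}\ge x$ and $N_{t_{x+1}}\le x$. Using $m\ell_x\le x$, inequality (3) gives
$$x\le x-m\ell_x+D(t_x,\ell_x).\qquad∎$$

### A.3 Proof of Theorem 4.1

Fix an arm $i$ and a round $t$. Condition on a realization of $(X_i,R_i)$ with $R_i(t)=1$. We show that arm $i$ is played at $t$ with conditional probability at least $c_M$. Rewards are nonnegative, so (2) and Lemma 3.1 then give the finite-horizon claim.

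The arm is kept with probability $\mu$. Condition also on its queue. The arm is waiting in round $t$, and it is played if $N_t\le m$.

Let $Y_x$ count the arms other than $i$ that contribute to $D(t_x,\ell_x)$. The conditioning does not affect these arms. Hence $Y_x$ is a sum of independent Bernoulli variables, and by (2),
$$\mathbb EY_x\le\frac\mu q\,M\ell_x=\mu m\ell_x .$$
Lemma 4.2 gives
$$\Pr(N_t>m)\le\sum_{x>m}\Pr(Y_x\ge m\ell_x-1).\tag{4}$$

**The bound $2/25$.** Take $q=M$, $m=1$ and $\mu=1/7$. By (F1), the right side of (4) is at most $\sum_{\ell\ge2}b_\ell$, where
$$b_\ell=\frac{(\ell/7)^{\ell-1}}{(\ell-1)!}.$$
We have $b_2=2/7$, $b_3=9/98$ and $b_{\ell+1}/b_\ell=(1+1/\ell)^\ell/7\le e/7$. Therefore
$$\sum_{\ell\ge2}b_\ell\le\frac27+\frac{9/98}{1-e/7}<0.44 .$$
The arm is played with probability at least $0.56/7=2/25$.

**The bound for large $M$.** We may assume that the second term in $c_M$ is positive. Take $q=1$, $m=M$ and $\mu=1-2\sqrt{\ln M/M}-1/M$. Then
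$$(M\ell-1)-\mu M\ell\ge2\ell\sqrt{M\ln M}.$$
By (F1), a term of (4) with $\ell_x=\ell$ is at most $M^{-2\ell}$. Each $\ell$ arises from at most $M$ values of $x$, so the sum is at most $M/(M^2-1)\le2/M$. The arm is played with probability at least $\mu-2/M$.

**Infinite horizon.** If $\mathrm{OPT}>0$, some arm has positive expected reward in one of the first $S$ rounds. Hence $\log(1/\mathrm{OPT})$ is at most polynomial in the input size. Truncating at $T$ loses at most $M\beta^T/(1-\beta)$. This is at most $\varepsilon\,\mathrm{OPT}$ for a $T$ of the stated polynomial size. ∎

### A.4 Proof of Corollary 4.3

The claim is trivial for $K<30n$. Otherwise, devote $N=\lfloor K/(30n)\rfloor$ whole episodes to each arm.

Let $Q_{i,t}$ be the law of $(X_i(t-1),X_i(t))$, and let $\hat Q_{i,t}$ be its empirical version. By Cauchy–Schwarz, $\mathbb E\|\hat Q_{i,t}-Q_{i,t}\|_1\le S/\sqrt N$.

The empirical laws define time-varying chains with kernels $\hat P_{i,t}$, chosen arbitrarily on unvisited states. By the triangle inequality,
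$$\sum_s\Pr(X_i(t-1)=s)\,\|\hat P_{i,t}(s,\cdot)-P_i(s,\cdot)\|_1\le2\|\hat Q_{i,t}-Q_{i,t}\|_1 .$$
Let $\Delta$ be the total variation distance between the true and estimated laws of all paths. Coupling the initial states and then each step gives $\mathbb E\Delta\le2nTS/\sqrt N$. The value of any policy differs by at most $MT\Delta$ between the two models.

In the remaining episodes, run the policy of Theorem 4.1 for the estimated model. If an observation is impossible in that model, idle for the rest of the episode. Each such episode has expected reward at least $\frac2{25}\mathrm{OPT}-2MT\,\mathbb E\Delta$. There are at least $29K/30$ of them, and $\frac{29}{30}\cdot\frac2{25}>\frac1{13}$. ∎

### A.5 Proof of Theorem 4.4

**Step 1: Reduction to stationary requests.** Let $V(x)$ be the optimal $L$-round value from a known joint state $x$. Any policy earns at most $\mathbb EV(X(kL))$ in rounds $kL+1,\dots,kL+L$. As $k\to\infty$, this tends to the stationary expectation of $V$, which is at most $\mathrm{LP}_L$. Hence $\mathrm{OPT}_{\rm avg}\le\mathrm{LP}_L/L$.

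Assume for now that the chains are stationary, and extend them to all $t\in\mathbb Z$. Independently for each arm, do the following.

1. Draw $\Phi_i$ uniformly from $\{1,\dots,L+1\}$.
2. At each time congruent to $\Phi_i$ modulo $L+1$, force a request. Run a fresh copy of the $\mathrm{LP}_L$ monitor from the state just read, for the next $L$ rounds.
3. With probability $1-(L+1)/(L+n)$, delete all the arm's requests.

The resulting processes $(X_i,R_i)$ are stationary and independent. Put $p_i=\mathbb ER_i(0)$ and $v_i=\mathbb E[R_i(0)r_i(X_i(0))]$. Then
$$\sum_ip_i\le1,\qquad v:=\sum_iv_i\ge\frac{\mathrm{LP}_L}{L+n}.$$
We may assume $v>0$. Add at most $10^4$ dummy arms with zero reward and i.i.d. requests, each of rate at most $10^{-4}$, so that $\sum_ip_i=1$. Playing a dummy arm means idling.

The scheduler starts in round $1$. It receives only the *actual* requests: those at times $t\ge\Phi_i$, or $t\ge1$ for dummy arms. Lemma 3.1 applies, and the initial states are not needed. We will construct a scheduler satisfying
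$$\mathbb E[\text{reward in round }t]\ge\big(\tfrac12+5\cdot10^{-9}\big)v\qquad\text{for all }t\ge L+1.\tag{5}$$

This implies the theorem. Restart the policy, discarding its memory, every $10^9(L+1)$ rounds. The expected reward of a block is linear in the law of its initial state, and that law converges to stationarity. So the average reward is at least
$$\big(\tfrac12+5\cdot10^{-9}\big)(1-10^{-9})^2\,\frac{\mathrm{LP}_L}L\ge\big(\tfrac12+10^{-9}\big)\frac{\mathrm{LP}_L}L .$$

Call a request *short* if the same arm made a request in the preceding $G=40$ rounds. Let $f_i\le p_i$ be the probability that arm $i$ makes a short request at time $0$. The numbers $p_i,v_i,f_i$ can be computed from the solution of (1). Put $\epsilon=10^{-4}$ and $\gamma=2\cdot10^{-4}$.

**Step 2: Fixed priorities.** Number the arms in some order, and always play the first due arm.

Define stationary random sets $F_j\subseteq\mathbb Z$ as follows. Let $F_1=\mathbb Z$. Obtain $F_{j+1}$ from $F_j$ by deleting each $t$ for which arm $j$ has a request in $(t',t]$, where $t'$ is the preceding element of $F_j$. This is well defined, since a nonempty stationary set is almost surely unbounded in both directions. The set $F_j$ is independent of arm $j$. Write $\alpha_j=\Pr(0\in F_j)$.

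In a round $t\in F_j$ with $t\ge1$, no arm before $j$ is due. This follows by induction on $j$. If $t\in F_{j+1}$, then all actual requests of arm $j$ up to $t'$ were cleared by round $t'$, and the arm has made none since. Consequently, each round $t\ge L+1$ has expected reward at least $\sum_jv_j\alpha_j$.

Match each element deleted from $F_j$ with the first request in its interval. By stationarity, $\alpha_j-\alpha_{j+1}$ is the rate of matched requests. A short request can be matched only if $F_j$ meets the preceding $G$ rounds. By independence, this has conditional probability at most $G\alpha_j$. Thus
$$\alpha_j-\alpha_{j+1}\le p_j-f_j(1-G\alpha_j)_+ .\tag{6}$$

Let $\bar\alpha_j=\sum_{k\ge j}p_k$ and $s_j=\alpha_j-\bar\alpha_j$. By (6), $0=s_1\le s_2\le\cdots$.

Fix $i$, and let $J=\{j<i:\bar\alpha_j\le1/G\}$. Then $\sum_{j\in J}f_j\le\sum_{j\in J}p_j\le1/G$, so
$$s_i\ge\sum_{j\in J}f_j(1-G\bar\alpha_j-Gs_i)\ge\sum_{j\in J}f_j(1-G\bar\alpha_j)-s_i .$$
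Rearranging,
$$\alpha_i\ge\bar\alpha_i+\frac12\sum_{j<i}f_j(1-G\bar\alpha_j)_+ .\tag{7}$$

**Step 3: Some arm has $p_j>\epsilon$.** Write $p=p_j$ and $w=v_j/v$. Order the other arms uniformly at random, and use $\alpha_i\ge\bar\alpha_i$. Placing $j$ first earns a fraction of $v$ that is at least
$$w+(1-w)\frac{1-p}2=\frac12+\frac{w-p+wp}2 .$$
Placing $j$ last earns a fraction at least
$$wp+(1-w)\frac{1+p}2=\frac12+\frac{p-w+wp}2 .$$
The better choice earns at least $\frac12+\frac12(|w-p|+wp)\ge\frac12+\frac12p^2$. This proves (5) in this case.

In the remaining cases all $p_j\le\epsilon$. Give the arms independent uniform labels $U_j\in[0,1]$.

**Step 4: $\sum_jf_j>\gamma$.** Use fixed priorities in increasing order of label. Then $\mathbb E\bar\alpha_i\ge1/2$.

Fix $j\ne i$. Given $U_j=1-z$, arm $i$ comes after $j$ with probability $z$. Given this as well, the mean of $\bar\alpha_j$ is at most $z+2\epsilon$. Also $\sum_{j\ne i}f_j\ge\gamma-\epsilon$. By (7) and Jensen's inequality,
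$$
\begin{aligned}
\mathbb E\alpha_i&\ge\frac12+\frac{\gamma-\epsilon}2\int_0^1z\,(1-2G\epsilon-Gz)_+\,dz\\
&=\frac12+\frac{(\gamma-\epsilon)(1-2G\epsilon)^3}{12G^2}>\frac12+5\cdot10^{-9}.
\end{aligned}
$$
This proves (5) in this case.

**Step 5: $\sum_jf_j\le\gamma$.** Call an actual request at time $t$ a *leader* if, for every $\ell\ge1$, the same arm made at most $\ell/20$ actual requests in $[t-\ell,t)$. This is a leaky-bucket condition (Cruz, 1991). Call the other actual requests *followers*. An arm's first actual request is a leader.

*Followers are rare.* Apply the same definition to the two-sided process $R_j$. This gives a stationary process of followers that contains all actual followers. We claim that its rate is at most $2f_j$.

First apply the definition to $R_j$ restricted to positive times. Let $t_0$ be a leader, followed by consecutive followers $t_1<\dots<t_k$. We show by induction on $k\ge1$ that $t_k-t_0<20k$. Take a window that witnesses that $t_k$ is a follower.

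- If the window starts before $t_0$, remove its part before $t_0$. It remains a witness because $t_0$ is a leader. Hence $k>(t_k-t_0)/20$.
- Otherwise, shrink it to start at a request $t_h$. Then $t_k-t_h<20(k-h)$, and $t_h-t_0\le20h$ by induction.

It follows that at least half of these $k$ followers are short. So the expected number of followers in $[1,t]$ is at most $2f_jt$. By stationarity, the probability of a follower at $t$ increases to the two-sided rate as $t\to\infty$. The claim follows.

*The scheduler.* Call arm $j$ a *top* arm if $U_j\le1/10$. Divide the due arms into four classes:

1. top arms whose oldest uncleared request is a follower;
2. top arms whose oldest uncleared request is a leader made in the current round;
3. the other top arms;
4. all remaining arms.

Play the arm with the smallest label in the first nonempty class.

Condition on $U_i=\theta$ and on all other randomness of arm $i$, and suppose that it makes an actual request at $t$. We bound the probability that it is played at $t$.

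We use one counting argument repeatedly. Consider a group of arms, or of class 1 arms, one of which is played whenever any is present. Go back from a given round to the start of the uninterrupted stretch during which the group is present. Each play in that stretch clears a distinct oldest request, and that request was made within the stretch.

*Suppose $\theta>1/10$.* If $i$ is not played, an arm with a smaller label is due. Then for some $\ell\ge1$, the arms with smaller labels made at least $\ell$ requests in $(t-\ell,t]$. Their total request rate is at most $\theta$. By (F2), arm $i$ is played with probability at least $1-\theta$.

*Suppose $\theta\le1/10$.* Let $t_0\le t$ be the time of the latest leader of arm $i$. It is fixed by the conditioning. Consider four bad events.

**(a) Arm $i$ has an uncleared request from before $t_0$ when round $t_0$ begins.**

That request was made by time $t_0-20$, because $t_0$ is a leader. So for some $\ell\ge20$, the top arms made at least $\ell$ requests in $[t_0-\ell,t_0)$. At least $0.95\ell$ of them came from other arms.

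Divide the times before $t_0$ into blocks of $20$ rounds, going backwards. The window is covered by $\lceil\ell/20\rceil\le\ell/10$ blocks. These blocks therefore contain, on average, at least $9.5$ requests of other top arms.

In one block, let $Y$ be the number of other top arms that make a request. Let $Y'$ count their requests beyond each arm's first. Both are defined from the stationary processes. Then $\mathbb EY\le2$. Also $\mathbb EY'\le2\gamma$, since the requests counted by $Y'$ are short. By (F1),
$$\mathbb E(Y-8)_+\le\mathbb E\binom Y9\le\frac{2^9}{9!}.$$
On (a), the average of $(Y-8)_++Y'$ over the covering blocks is at least $1.5$. By (F2),
$$\Pr(\text{a})\le\frac{2^9/9!+2\gamma}{1.5}<0.00121 .$$

**(b) Another arm is in class 1 at $t_0$.**

For some $\ell\ge1$, the top arms then made at least $\ell$ followers in $(t_0-\ell,t_0]$. Arm $i$ made at most $\ell/20$ of them. The other top arms have total follower rate at most $0.2\gamma$. By (F2), $\Pr(\text{b})\le0.2\gamma/0.95<0.000043$.

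**(c) An arm with a smaller label is in class 1 at $t$.**

For some $\ell\ge1$, the arms with smaller labels then made at least $\ell$ followers in $(t-\ell,t]$. By (F2), $\Pr(\text{c})\le0.2\gamma=0.00004$.

**(d) An arm with a smaller label makes a request at $t_0$.**

We have $\ln(1-x)\ge-x-x^2$ on $[0,1/2]$. So the complement of (d) has probability at least
$$\prod_{j\ne i}(1-\theta p_j)\ge e^{-\theta-\epsilon\theta^2}\ge e^{-\theta}-10^{-6}.$$

If (a), (b) and (d) do not occur, then arm $i$ is in class 2 at $t_0$ and is played. If $t>t_0$, all its requests in $(t_0,t]$ are followers. It is then in class 1 at $t$, and is played unless (c) occurs. So it is played at $t$ with probability at least $e^{-\theta}-0.0013$.

Averaging over $\theta$, the probability of being played is at least
$$\int_0^{1/10}(e^{-\theta}-0.0013)\,d\theta+\int_{1/10}^1(1-\theta)\,d\theta>0.50003 .$$
This proves (5) in the last case. ∎

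### A.6 Proof of Theorem 5.1

It suffices to treat $\beta=1$. For $\beta<1$, multiply the rewards of round $t$ by $\beta^{T-t}$.

**The weights.** Let $d\ge1$ and $m=2^d$. Choose a level uniformly from $\{0,\dots,d-1\}$, and then a uniform dyadic interval of $\{1,\dots,m\}$ at that level. Choose $k$ uniformly from its left half and, independently, $l$ uniformly from its right half. Let $w_{kl}$ be the probability of the pair $(k,l)$.

We claim that every $a\in[0,1]^m$ satisfies
$$\sum_{k<l}w_{kl}\,a_k(1-a_l)\le\tfrac14\big(1+d^{-1/2}\big)^2.\tag{8}$$
Write the averages of $a$ on the two halves as $\bar a+\Delta$ and $\bar a-\Delta$. Given the interval, the mean of $a_k(1-a_l)$ is
$$(\bar a+\Delta)(1-\bar a+\Delta)\le(\tfrac12+\Delta)^2 .$$
Along a random branch of the dyadic tree, the averages form a $[0,1]$-valued martingale with increments $\pm\Delta$. Orthogonality of the increments gives $d\,\mathbb E\Delta^2\le1/4$. Minkowski's inequality now gives (8).

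**The instance.** Fix a small rational $\kappa>0$, an integer $H\ge1/\kappa$, and an integer $\Lambda\ge\max\{2,mH\kappa\}$.

Time is divided into phases $(k,h)$, for $1\le k\le m$ and $1\le h\le H$, in lexicographic order. Stage $k$ consists of the phases $(k,\cdot)$. The last phase has length $\Lambda$, and every other phase is $\Lambda$ times as long as the next. Write $T_{k,h}$ for the length of phase $(k,h)$.

Family $k$ consists of $T_{k,1}$ arms, all initially alive. They evolve as follows.

- At the first round of phase $(k,h)$, for $h<H$, each living arm survives with probability $1/\Lambda$.
- At the first round of phase $(k,H)$, each living arm draws at most one *target*. Each phase $(l,h')$ with $l>k$ is drawn with probability $\kappa/T_{k,H}$.
- An arm with target $(l,h')$ pays $w_{kl}/(\kappa HT_{l,h'})$ per play during that phase. All other rewards are zero.

The state of an arm records the time and the outcomes of its draws so far.

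**The relaxation.** Consider the following rule. In phase $(k,h)$, play each arm of family $k$ that survived the first $h-1$ tests once, in a uniformly random round. Also play every arm throughout its target phase.

The expected number of arms screened in phase $(k,h)$ is $T_{k,h}$. So screening uses one play per round in expectation. Each family sends at most $\kappa$ arms to any phase in expectation, so collecting uses at most $m\kappa$ plays per round. The expected reward is $\sum w_{kl}=1$.

Keeping each arm with probability $1/(1+m\kappa)$ makes this rule feasible for (1). Hence $\mathrm{LP}\ge1/(1+m\kappa)$.

**Real policies.** Fix any policy. We generate its observations by deferred decisions. For each $(k,h)$, prepare an independent i.i.d. list of outcomes of the corresponding draw. When an arm is played, resolve in order those of its draws that have taken place but have not been seen, using the next unused entries of the lists. This produces the correct law of observations and rewards.

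Let $a_{k,h}$ be the fraction of phase $(k,h)$ spent on family $k$, and put $a_k=\min_ha_{k,h}$. Let $c_{k,h}T_{k,h}$ be the number of entries ever used from list $(k,h)$. All these quantities are random.

Each entry used from list $(k,h)$ needs a separate play of family $k$ during or after phase $(k,h)$. Fewer than $T_{k,h}/(\Lambda-1)$ rounds follow that phase. Therefore
$$c_{k,h}\le a_{k,h}+\frac1{\Lambda-1}\le2.\tag{9}$$

Let $h<H$. Consider the prefixes of list $(k,h)$ of length at most $2T_{k,h}$. Let $\xi_{k,h}T_{k,h+1}$ be the largest absolute deviation of the number of survivals from its mean, over these prefixes. By (F3),
$$\mathbb E\xi_{k,h}\le\frac{2\sqrt{2T_{k,h+1}}}{T_{k,h+1}}\le\frac3{\sqrt\Lambda}.$$
An arm uses an entry of list $(k,h+1)$ only after receiving a survival from list $(k,h)$. Hence $c_{k,h+1}\le c_{k,h}+\xi_{k,h}$. Together with (9), this gives
$$c_{k,H}\le a_k+\frac1{\Lambda-1}+\sum_{h<H}\xi_{k,h}.\tag{10}$$

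Similarly, consider the prefixes of list $(k,H)$ of length at most $2T_{k,H}$. Let $\zeta_{kl}\kappa H$ be the largest absolute deviation of the number of targets in stage $l$ from its mean. By (F3), $\mathbb E\zeta_{kl}\le3/\sqrt{\kappa H}$. At most $\kappa H(c_{k,H}+\zeta_{kl})$ arms of family $k$ are ever seen to have a target in stage $l$.

Only arms whose targets are seen earn any reward. Such an arm is not in family $l$, so it is played in at most a fraction $1-a_l$ of its target phase. On every sample path, the total reward is therefore at most
$$\sum_{k<l}w_{kl}\,(c_{k,H}+\zeta_{kl})(1-a_l).$$
Apply (10), then (8), which holds on every sample path, and take expectations:
$$\mathrm{OPT}\le\frac14\big(1+d^{-1/2}\big)^2+\frac1{\Lambda-1}+\frac{3H}{\sqrt\Lambda}+\frac3{\sqrt{\kappa H}} .$$
Choose $d$ large, then $\kappa$ small, then $H$ large, and finally $\Lambda$ large. This makes $\mathrm{OPT}\le(\frac14+\eta)\mathrm{LP}$. ∎
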